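# Sharp lower bounds for the graph Fourier basis problem on cycles and on regular graphs without small cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph Fourier basis problem asks for an orthonormal basis that contains the constant vector and has the least total variation. Smoothing algorithms over the Stiefel manifold reach stationary points of this problem, but do not reveal how far the objective can still be reduced. We solve the problem exactly on the unweighted cycle with $N\ge3$ vertices. The minimum is $2\sum_{j=1}^{N-1}\sqrt{1+1/j}=2N+\log N+O(1)$, and the minimizers are precisely the Helmert bases obtained by growing an arc one vertex at a time. We also treat large undirected weighted $d$-regular graphs in which every cut with at least two vertices on each side has weight at least $4d/3$. For these graphs, the excess of the minimum over $dN$ equals an explicit isoperimetric sum up to absolute constant factors. As an application, the minimum on the unweighted path with eight vertices lies between 12.57 and 13.08, whereas the best value reported for the smoothing algorithms is 18.020.

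## 1. Introduction

Let $G$ be a connected graph on $N$ vertices with weights $w_{ij}\ge0$, and put $n=N-1$. We study the optimal value of the nonsmooth and nonconvex problem

$$
F_*(G):=\min\Big\{\sum_{k=1}^{n}T(z_k):\ z_1,\dots,z_n\text{ is an orthonormal basis of }\mathbf 1^\perp\Big\},\tag{1.1}
$$

where $T(z):=\sum_{i,j}w_{ij}[z(j)-z(i)]_+$. For an undirected graph, $T(z)$ is the total variation $\sum_{\{i,j\}}w_{ij}|z(i)-z(j)|$.

### 1.1. Application to graph Fourier basis

Sardellitti, Barbarossa and Di Lorenzo [2] define the Fourier basis of $G$ to be a solution of (1.1), together with $\mathbf 1/\sqrt N$. Zhu, Huang, Yang and Li [1] write (1.1) as a composite problem over the Stiefel manifold and use it as the main application of their three smoothing algorithms. They prove subsequential convergence to stationary points and compare their objective values with those of other local methods. To know how far these values can be improved, one needs a lower bound valid for all orthonormal bases. The cycle is the first case to settle, since it is the graph of periodic time signals.

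### 1.2. Existing results

**Local methods.** Splitting and augmented Lagrangian methods are applied to (1.1) in [2]. Smoothing methods and the proximal gradient method of [3] are applied in [1]. Later work on this class of problems, such as [4], bounds the number of iterations needed to reach approximate stationarity. None of these results concerns the optimal value.

**Other $\ell_1$ bases and spectra.** Yang et al. [5] minimize the variation one vector at a time. They also build Haar-type bases by merging groups of vertices, and observe numerically that these can have smaller summed variation. The bases in our exact solution have this form. Fernández Goycoolea [6] studies min–max values of $T$ under an $\ell_1$ normalization, without orthogonality. To our knowledge, neither the value of (1.1) on cycles nor the isoperimetric formula below was known.

**Tools from other fields.** Helmert matrices are classical [7]. Proposition 4.1 refines, for our matrices, Schinzel's determinant inequality [8]; see also [9]. We use negative dependence of occupancy numbers [10] and the Tomić–Weyl majorization inequality [11]. The count of squared entries in Proposition 4.4 is akin to Kitaev's flow of a unitary matrix [12]. The final summation in Theorem 4.7 is a dyadic form of Stechkin's inequality.

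### 1.3. Our contributions

Our first result (Theorem 4.5) is that the unweighted cycle $C_N$, $N\ge3$, satisfies

$$
F_*(C_N)=2\sum_{j=1}^{N-1}\sqrt{1+1/j}.
$$

We also find all minimizers. In each of them the $j$-th vector, in a suitable order, has a fraction $j/(j+1)$ of its energy on a single vertex. All the variations lie in $(2,2\sqrt2]$. The tendency toward sparse vectors noted in [2] is therefore forced by the model on the cycle, whichever global solver is used.

Our second result concerns undirected weighted graphs with $N\ge4$ that satisfy the following condition:

$$
\text{every vertex has degree }d,\qquad \operatorname{cut}(S)\ge\tfrac43d\quad\text{whenever }2\le|S|\le N-2.\tag{A}
$$

This class contains all connected triangle-free vertex-transitive graphs of degree at least 3. Define

$$
\varphi(t):=\min_{1\le|S|\le t}\frac{\operatorname{cut}(S)}{\sqrt{|S|}},\qquad
\Phi(G):=\sum_{i\ge0,\ 2^i\le N/2}2^{i/2}\varphi(2^i).
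$$

Theorem 4.7 shows that under (A), and for $N$ above an absolute constant,

$$
F_*(G)=dN+\Theta(\Phi(G)).
$$

On two-dimensional tori, the second term ranges from $\log N$ to $\sqrt N$ as the aspect ratio varies.

### 1.4. Notations

We write $\|\cdot\|$ for the Euclidean norm, $e_v$ for a coordinate vector and $\mathbf 1_S$ for the indicator of $S$. For an undirected graph without loops, $W=[w_{ij}]$ is the weight matrix and $L$ is the Laplacian. The quantity $\operatorname{cut}(S)=T(\mathbf 1_S)$ is the weight of the edges leaving $S$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants, which may change from line to line.

### 1.5. Organization

Section 2 collects preliminaries. Section 3 constructs the bases that give the upper bounds, and Section 4 proves the matching lower bounds. Section 5 gives examples and a comparison with the numerical results of [1]. Section 6 concludes.

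## 2. Preliminaries

Every feasible basis of (1.1) satisfies

$$
\sum_{k=1}^n z_kz_k^\top=I-\tfrac1N\mathbf 1\mathbf 1^\top.\tag{2.1}
$$

On an undirected graph we have the coarea formula

$$
T(z)=\int_{\mathbb R}\operatorname{cut}(\{z>t\})\,dt.\tag{2.2}
$$

In particular, $T(z)\ge2(\max z-\min z)$ on $C_N$.

**Lemma 2.1.** *Let $n\ge2$ balls be thrown independently. Ball $k$ lands in bin $v$ with probability $x_{kv}$, and may miss all bins. Let $M_v$ be the number of balls in bin $v$, and put $\eta_v=-\log\mathbb P(M_v\le1)$.*

*(i) $\mathbb P(M_v\le1\text{ for all }v)\le\exp(-\sum_v\eta_v)$.*

*(ii) If $x=\max_kx_{kv}$ and $y=\sum_kx_{kv}-x$, then $\eta_v\ge y-\log(1+y)$ and $\eta_v\ge xy$.*

*Proof.* The occupancy numbers of independent, not necessarily identically distributed balls are negatively associated. Hence $\mathbb P(M_v\le t_v\text{ for all }v)\le\prod_v\mathbb P(M_v\le t_v)$ for all thresholds $t_v$; see [10]. This gives (i).

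For (ii), consider independent events whose probabilities have sum $Y$ and maximum $u$. Let $P_0$ and $P_1$ be the probabilities that none and exactly one of them occurs. Omit one event of probability $u$, and let $\Pi\le e^{-(Y-u)}$ be the probability that none of the others occurs. Then $P_0=(1-u)\Pi$ and $P_1\le Y\Pi$, so

$$
P_0+\theta P_1\le e^{-(Y-u)}(1-u+\theta Y)\qquad(\theta\ge0).
$$

Taking all balls and $\theta=1$ gives $\mathbb P(M_v\le1)\le e^{-y}(1+y)$. Next take all balls except one of probability $x$, and $\theta=1-x$. This gives $\mathbb P(M_v\le1)\le e^{-(y-u)}(1-u+y-xy)\le e^{-xy}$. ∎

**Lemma 2.2** (see [11]). *Let $\psi$ be concave and nondecreasing on $[0,\infty)$. Let $s_1\ge\dots\ge s_n>0$ and $s_1^*,\dots,s_n^*\ge0$ satisfy $\sum_{k\ge t}s_k\ge\sum_{k\ge t}s_k^*$ for all $t$. Then $\sum_k\psi(s_k)\ge\sum_k\psi(s_k^*)$. If equality holds, then $\psi$ is affine between $s_k$ and $s_k^*$ for each $k$.*

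*Proof.* Let $\mu_k$ be the right derivative of $\psi$ at $s_k$, and put $\mu_0=0$. Then $\mu_0\le\mu_1\le\dots\le\mu_n$, and

$$
\sum_k\big(\psi(s_k^*)-\psi(s_k)\big)\le\sum_k\mu_k(s_k^*-s_k)=\sum_t(\mu_t-\mu_{t-1})\sum_{k\ge t}(s_k^*-s_k)\le0.
$$

Equality requires equality in each tangent inequality. ∎

## 3. Explicit bases for problem (1.1)

### 3.1. Helmert bases

Given an ordering $v_0,\dots,v_n$ of the vertices, put $I_j=\{v_0,\dots,v_{j-1}\}$ and

$$
h_j=\frac{j\,e_{v_j}-\mathbf 1_{I_j}}{\sqrt{j(j+1)}},\qquad j=1,\dots,n.
$$

These vectors form an orthonormal basis of $\mathbf 1^\perp$, called the *Helmert basis* of the ordering. By (2.2),

$$
T(h_j)=\frac{j\deg(v_j)+\operatorname{cut}(I_j)}{\sqrt{j(j+1)}}.\tag{3.1}
$$

Write $q_j:=\sqrt{1+1/j}$. On $C_N$, formula (3.1) gives $T(h_j)\ge2q_j$. Equality holds exactly when $I_j$ is an arc, that is, a set of consecutive vertices. Hence

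$$
F_*(C_N)\le2\sum_{j=1}^nq_j.\tag{3.2}
$$

### 3.2. Products of reflections

On a general graph we move a coordinate vector to the constant vector through a sequence of sets with small boundary.

**Proposition 3.1.** *Every undirected weighted graph satisfies $F_*(G)\le\sum_v\deg(v)+6\Phi(G)$.*

*Proof.* Let $J=\lfloor\log_2N\rfloor$. For $0\le i<J$ let $S_i$ attain $\varphi(2^i)$, and let $S_J$ be the whole vertex set. Put $u_i=\mathbf 1_{S_i}/\sqrt{|S_i|}$ and $r_i=u_i+u_{i+1}$. Then $\|r_i\|\ge\sqrt2$ and $T(r_i)\le2\varphi(2^i)$.

The reflection $R_i=I-2r_ir_i^\top/\|r_i\|^2$ maps $u_i$ to $-u_{i+1}$. Put $Q_0=I$ and $Q_{i+1}=R_iQ_i$. Since $u_0$ is a coordinate vector, one column of $Q_J$ is $\pm\mathbf 1/\sqrt N$. The other columns are feasible for (1.1).

We have $Q_{i+1}-Q_i=-2r_i(Q_i^\top r_i)^\top/\|r_i\|^2$. The vector $Q_i^\top r_i$ is supported in $S_0\cup\dots\cup S_{i+1}$, which has fewer than $2^{i+2}$ elements. Its $\ell_1$ norm is therefore at most $2^{i/2+1}\|r_i\|$. So the variations of the columns of $Q_{i+1}-Q_i$ sum to at most $4\sqrt2\cdot2^{i/2}\varphi(2^i)$. Those of $Q_0$ sum to $\sum_v\deg(v)$, and the triangle inequality finishes the proof. ∎

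## 4. Optimality analysis of the proposed bases

### 4.1. Optimality of Helmert bases on cycles

Throughout this subsection, $G=C_N$ has vertex set $\mathbb Z_N$ with $N\ge3$, and $z_1,\dots,z_n$ is a global minimizer of (1.1). Define

$$
p_k=\tfrac12T(z_k),\qquad
\pi_{kv}=\big[(z_k(v)-z_k(v-1))(z_k(v)-z_k(v+1))\big]_+,\qquad
x_{kv}=\pi_{kv}/p_k^2.
$$

Thus $\pi_{kv}>0$ exactly when $z_k$ has a strict local extremum at $v$. By (2.1),

$$
\sum_k\pi_{kv}\ge(e_v-e_{v-1})^\top(e_v-e_{v+1})=1.\tag{4.1}
$$

We first use a determinant estimate to show that, at each vertex, a single vector supplies most of the sum in (4.1). This assigns a peak to each vector and leaves one vertex unused. We then bound the cost of the unused vertex by majorization.

**Proposition 4.1.** *For each $k$ we have $\sum_vx_{kv}\le1$. With $\eta_v$ defined from these numbers as in Lemma 2.1,*

$$
\eta:=\sum_k\log p_k-\tfrac12\log N\ \ge\ \sum_v\eta_v.
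$$

*Proof.* Put $D_{ik}=z_k(i)-z_k(i-1)$ for $i\in\mathbb Z_N$. The positive and negative parts of column $k$ each sum to $p_k$. Choose independent random indices $i_k^+,i_k^-$ with

$$
\mathbb P(i_k^\pm=i)=[\pm D_{ik}]_+/p_k.
$$

Say that ball $k$ lands in bin $v$ if $\{i_k^+,i_k^-\}=\{v,v+1\}$. This event has probability $x_{kv}$. For fixed $k$ these events are disjoint, which proves the first claim.

Let $D'$ be $D$ with row $0$ deleted. By (2.1), $D'D'^\top$ is the $n\times n$ tridiagonal matrix with entries $-1,2,-1$. Its determinant is $N$, so $|\det D'|=\sqrt N$.

Let $R$ have columns $e_{i_k^+}-e_{i_k^-}$, again with row $0$ deleted. The $k$-th column of $R$ has mean $p_k^{-1}$ times that of $D'$. Independence and multilinearity give

$$
|\mathbb E\det R|=\sqrt N\Big/\prod_kp_k=e^{-\eta}.
$$

Incidence matrices of directed graphs are totally unimodular, so $|\det R|\le1$. If two balls land in the same bin, two columns agree up to sign and $\det R=0$. Hence $e^{-\eta}\le\mathbb P(M_v\le1\text{ for all }v)$, and Lemma 2.1(i) applies. ∎

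Let $g(p)=p-1-\log p\ge0$. Since $\prod_jq_j=\sqrt N$, we have

$$
\sum_kp_k-\sum_jq_j=\eta+\sum_kg(p_k)-\sum_jg(q_j).
$$

The left side is nonpositive by (3.2). The first six values $g(q_j)$ sum to less than $0.1144$. Since $g(q_j)\le(q_j-1)^2/2\le1/(8j^2)$, the remaining ones sum to less than $1/52$. Therefore

$$
\sum_v\eta_v+\sum_kg(p_k)\le\Gamma:=0.134.\tag{4.2}
$$

As $g(1.62)>0.137$, every $p_k$ is less than $1.62$.

The function $s\mapsto g(\sqrt s)$ is convex on $(0,4]$, and its derivative at $s=p^2$ is $(p-1)/(2p^2)$. Its tangents at $p=7/6$, $3/2$ and $\sqrt2$ give, for $0<p\le2$,

$$
p^2\le1.16+16.4\,g(p),\tag{4.3}
$$

$$
p^2\le1.4+9\,g(p),\tag{4.4}
$$

$$
g(p)\ge g(\sqrt2)+\gamma(p^2-2),\qquad\gamma=(\sqrt2-1)/4.\tag{4.5}
$$

For each vertex $v$, choose an index $k(v)$ that maximizes $x_{kv}$, and say that $k(v)$ *leads* $v$. Put $\Delta_v=[1-\pi_{k(v)v}]_+$.

**Lemma 4.2.** *For every vertex $v$,*

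$$
\Delta_v<0.3,\qquad\Delta_v\le6\eta_v,\qquad\Delta_v/p_{k(v)}\le4.5\,\eta_v.
$$

*Proof.* Let $x,y$ be as in Lemma 2.1(ii). Write $p=p_{k(v)}$, $P=\max_{k\ne k(v)}p_k^2$ and $\Delta=\Delta_v$.

We first show that $y<1/4$. Since $g(1+y)\le\eta_v\le\Gamma$, we have $y<0.62$. Also $\sum_kg(p_k)\le\Gamma-xy$ by (4.2). If $y>0$, then (4.1) and (4.3) give

$$
1\le\sum_kp_k^2x_{kv}\le1.16(x+y)+16.4\,x(\Gamma-xy)\le1.16y+3.36x-16.4x^2y\le1.16y+\frac{0.173}{y}.
$$

The last expression is convex in $y$, and is less than $1$ at both $y=0.25$ and $y=0.62$. Hence $y<1/4$.

By (4.1), $\Delta\le Py<0.66$. If $\Delta>0$, then $1-\Delta=p^2x$. In all cases, therefore,

$$
\Delta(1-\Delta)\le p^2P\,xy\le p^2P\,\eta_v.\tag{4.6}
$$

By (4.2) and (4.3), $p^2+P\le4.52-16.4\eta_v$. Consequently,

$$
\Delta(1-\Delta)\le(2.26-8.2\eta_v)^2\eta_v\le\frac{4\cdot2.26^3}{27\cdot8.2}<0.21.
$$

This excludes $\Delta\in[0.3,0.7]$, so $\Delta<0.3$.

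Finally, (4.2) and (4.4) give $p^2+P\le4.006$. Hence $p^2P\le4.02$ and $pP\le2(4.006/3)^{3/2}<3.1$. Substituting these bounds and $1-\Delta>0.7$ into (4.6) proves the other two claims. ∎

**Lemma 4.3.** *Every index $k$ leads at least one vertex.*

*Proof.* Suppose that $k$ leads a set $U$ of $r\ge2$ vertices. By Proposition 4.1,

$$
p_k^2\ge\sum_{v\in U}\pi_{kv}\ge r-\sum_{v\in U}\Delta_v.
$$

Since $6\gamma<1$ and $\gamma>g(\sqrt2)$, inequality (4.5) and Lemma 4.2 give

$$
g(p_k)+\sum_{v\in U}\eta_v\ge g(\sqrt2)+\gamma(r-2)\ge(r-1)g(\sqrt2).
$$

The inequality between the outer terms is trivial for $r=1$. Suppose that exactly $n'$ indices lead some vertex. Summing over them and using (4.2), we get $(N-n')g(\sqrt2)\le0.134$. As $2g(\sqrt2)>0.135$, it follows that $n'\ge N-1=n$. ∎

For each $k$ choose a vertex $v_k$ that it leads. These vertices are distinct, and we call the remaining vertex $v_0$. Put

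$$
m_k=\max_{u\ne v_k}|z_k(u)|.
$$

Relabel so that $m_1\ge\dots\ge m_n$, and let $I_t=\{v_0,\dots,v_{t-1}\}$.

**Proposition 4.4.** *The following statements hold.*

*(i) $p_k(p_k-m_k)\ge1-\Delta_{v_k}$ for all $k$.*

*(ii) $\sum_{k\ge t}m_k^2\ge\frac1t-\frac1N=\sum_{k=t}^n\frac1{k(k+1)}$ for $1\le t\le n$. If equality holds, then $z_1,\dots,z_{t-1}$ are supported in $I_t$.*

*Proof.* (i) We drop the index $k$. By Lemma 4.2, $z$ has a strict local extremum at $v=v_k$. After a change of sign, it is a maximum.

Suppose first that $z$ is negative at all other vertices. Then $s:=z(v)=\sum_{u\ne v}|z(u)|$, so $1=\|z\|^2\le s(s+m)$. Also $s+m=\max z-\min z\le p$. Hence $1\le(p-m)p$.

Otherwise $z$ has a nonnegative value off $v$. Its minimum is negative and is also attained off $v$. So the values off $v$ span an interval of length at least $m$. Let $A\ge B>0$ be the differences between $z(v)$ and its two neighboring values. The vector $z-Be_v$ has variation $2p-2B$, which is at least $2m$. Thus $B\le p-m$. Since $A\le p$, we get $1-\Delta_v\le AB\le p(p-m)$.

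(ii) For $k\ge t$ we have $v_k\notin I_t$. By (2.1),

$$
t-\frac tN=\sum_k\sum_{u\in I_t}z_k(u)^2\le(t-1)+t\sum_{k\ge t}m_k^2.
$$

Equality requires each of $z_1,\dots,z_{t-1}$ to have norm one on $I_t$. ∎

We can now solve (1.1) on the cycle.

**Theorem 4.5.** *For the unweighted cycle $C_N$ with $N\ge3$,*

$$
F_*(C_N)=2\sum_{j=1}^{N-1}\sqrt{1+1/j}=2N+\log N+O(1).
$$

*Up to the order and signs of the vectors, the minimizers are exactly the Helmert bases of the orderings in which every initial segment is an arc.*

*Proof.* Put $\lambda=0.98$ and $f(q)=q-\lambda\log q$. For $s\ge0$ let $q(s)\ge1$ solve $(q-1/q)^2=s$. Then $q\big(\frac1{j(j+1)}\big)=q_j$. Define

$$
\psi(s)=f\big(q(\min\{s,\tfrac12\})\big).
$$

For $0<s<1/2$ and $q=q(s)$ we have

$$
\psi'(s)=\frac{q^2(q-\lambda)}{2(q^4-1)}>0.
$$

This expression has negative derivative in $q$ whenever $\lambda<\frac{q(q^4+3)}{2(q^4+1)}$. The derivative of the latter fraction has the sign of $(q^4-1)(q^4-3)$, so its minimum over $q\ge1$ is $\frac34\,3^{1/4}>0.987$. Hence $\psi$ is nondecreasing and concave on $[0,\infty)$, and strictly concave on $[0,1/2]$.

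We claim that

$$
\psi(m_k^2)\le f(p_k)+\lambda\eta_{v_k}.\tag{4.7}
$$

Write $p=p_k$, $v=v_k$ and $q=q(\min\{m_k^2,\frac12\})\in[1,\sqrt2]$. If $q\le p$, the claim holds because $f$ increases on $[1,\infty)$. If $q>p$, Proposition 4.4(i) gives

$$
q-\frac1q\le m_k\le p-\frac1p+\frac{\Delta_v}{p},
\qquad\text{so}\qquad
(q-p)\Big(1+\frac1{pq}\Big)\le\frac{\Delta_v}{p}.
$$

Since $pq\le2$, Lemma 4.2 yields $q-p\le3\eta_v$. Therefore $f(q)-f(p)\le(1-\lambda/\sqrt2)\cdot3\eta_v\le0.93\,\eta_v$, which proves (4.7).

Now apply Proposition 4.1 and (4.7), and then Lemma 2.2 with Proposition 4.4(ii):

$$
\begin{aligned}
\sum_kp_k&=\sum_kf(p_k)+\lambda\eta+\tfrac\lambda2\log N\\
&\ge\sum_k\psi(m_k^2)+\tfrac\lambda2\log N\\
&\ge\sum_jf(q_j)+\tfrac\lambda2\log N=\sum_jq_j.
\end{aligned}
$$

Together with (3.2), this gives the optimal value and shows that equality holds throughout. The expansion follows from $2q_j=2+1/j+O(j^{-2})$.

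For $k\ge2$, the point $1/(k(k+1))$ lies in $(0,1/2)$, where $\psi$ is strictly concave. The equality case of Lemma 2.2 thus gives $m_k^2=1/(k(k+1))$ for $k\ge2$. By Proposition 4.4(ii), each $z_j$ is supported in $I_{j+1}$; for $j=n$ this is trivial. Since $z_j$ is orthogonal to $\mathbf 1,z_1,\dots,z_{j-1}$, induction gives $z_j=\pm h_j$. By Section 3.1, a Helmert basis attains the optimal value exactly when every $I_j$ is an arc. ∎

On the directed cycle with unit weights, $T$ is half of the undirected variation. The minimizers are therefore the same, and the optimal value is $\sum_jq_j$.

### 4.2. Optimality of products of reflections on regular graphs

In this subsection $G$ satisfies (A). By scaling we take $d=1$ in the proofs. Then $L=I-W$ and $\|W\|_2\le1$, and every nonempty proper vertex set has cut at least $1$. Applying (A) to pairs gives $w_{uv}\le1/3$.

The first step shows that a vector whose variation is close to its Laplacian energy is close, in variation, to a multiple of a coordinate vector.

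**Lemma 4.6.** *Assume (A) with $d=1$. Let $z\perp\mathbf 1$ be a unit vector, and put $\varepsilon=T(z)-z^\top Lz+4/N$. Then*

$$
T(z-\alpha e_v)\le C\varepsilon
$$

*for some vertex $v$ and some $|\alpha|\le\sqrt2$, where either $\alpha=0$ or $|z(v)|\ge0.9$.*

*Proof.* Let $s=z(v)=\max z$ and $-m=z(u)=\min z$. After a change of sign, $s\ge m>0$. Let $b$ be the largest value of $z$ off $v$. Put $\beta=s-b$, $\rho=s+m\le\sqrt2$ and $\ell=z^\top Lz$. We first prove that

$$
\varepsilon\ge[1-\rho]_+T(z)+\frac{sm+\beta[b]_+}{150}.\tag{4.8}
$$

For $S\subseteq S'$ we have $2\,\mathbf 1_S^\top L\mathbf 1_{S'}=\operatorname{cut}(S)+\operatorname{cut}(S')-\operatorname{cut}(S'\setminus S)$. Integrating over pairs of level sets of $z$ and using (2.2) gives

$$
\ell=\rho\,T(z)-X,\qquad X:=\iint_{-m<t'<t<s}\operatorname{cut}(\{t'<z\le t\})\,dt'\,dt.
$$

The sets in this integral omit $u$ and $v$, so they have at most $N-2$ elements.

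Call a pair $t'<0<t$ *exceptional* if its set has at most one element. For such a pair,

$$
1+Ntt'=\sum_i(z(i)-t)(z(i)-t')\ge-\rho^2/4\ge-\tfrac12,
$$

so $t|t'|\le3/(2N)$. The exceptional pairs form the union of two possibly empty rectangles with a corner at the origin, according to whether $(0,t]$ or $(t',0]$ contains no value of $z$. Their total area is thus at most $3/N$.

At all other pairs $t'<0<t$, the integrand is at least $4/3$. At pairs $0<t'<b<t<s$, it is at least $1$. Hence

$$
X+4/N\ge\tfrac43sm+\beta[b]_+.\tag{4.9}
$$

If $\rho\le1$, then (4.8) follows from $\varepsilon=(1-\rho)T(z)+X+4/N$.

Now let $\rho=1+\delta$ with $0<\delta\le\sqrt2-1$. Then

$$
\rho\varepsilon\ge X+4/N-\delta\ell.\tag{4.10}
$$

Put $\tau=(1-s^2-m^2)^{1/2}$, $\sigma=2sm=2\delta+\delta^2+\tau^2$ and $\xi=1-2\delta-\delta^2$. Since $\sigma\le1-\tau^2$, we have $\xi\ge2\tau^2$.

Let $\omega=w_{uv}\le1/3$. Outside the coordinates $u,v$, the rows $u$ and $v$ of $W$ have squared norm at most $(1-\omega)/3$. Let $z_+,z_-$ be the positive and negative parts of $z$. Separating the entries at $u$ and $v$ and applying the Cauchy–Schwarz inequality, we obtain

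$$
\ell\le1+2z_+^\top Wz_-\le1+\omega\sigma+2\tau\sqrt{(1-\omega)/3}+\tau^2.
$$

Multiply by $\delta$ and use $2\delta\tau\sqrt{(1-\omega)/3}\le\frac9{10}(1-\omega)\delta^2+\frac{10}{27}\tau^2$. The resulting bound increases with $\omega$, because $\sigma\ge2\delta$. Setting $\omega=1/3$ gives

$$
\begin{aligned}
\tfrac43sm-\delta\ell
&\ge\frac{\delta\xi}3+\frac{\delta^2}{15}+\Big(\frac8{27}-\frac{4\delta}3\Big)\tau^2\\
&\ge\frac{\delta(\xi+5\delta)}{75}+\Big(\frac8{27}-\frac{52\delta}{75}\Big)\tau^2
\ \ge\ \frac\delta{75}+\frac{\tau^2}{200}\ \ge\ \frac\sigma{200}.
\end{aligned}
$$

The second step uses $\frac13=\frac1{75}+\frac8{25}$ and $\xi\ge2\tau^2$. With (4.9) and (4.10), this completes the proof of (4.8).

Suppose that $s<0.9$, and take $\alpha=0$. If $\rho\le0.95$, then (4.8) gives $T(z)\le20\varepsilon$. Otherwise $s\ge m\ge0.05$, so $\varepsilon\ge c$ and $T(z)\le\ell+\varepsilon\le2+\varepsilon\le C\varepsilon$.

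Suppose that $s\ge0.9$, and take $\alpha=\beta\le\rho$. Here $b<0.44$, so $\beta>0.46$. Also $T(z)\ge\rho\ge0.9$. Thus (4.8) bounds each of $m$, $[b]_+$ and $1-s\le[1-\rho]_++m$ by $C\varepsilon$. Moreover,

$$
\ell\le1+2z_+^\top Wz_-\le1+2sm+(1-s^2)\le1+C\varepsilon.
$$

By (2.2), $T(z-\beta e_v)=T(z)-\beta\le\ell+\varepsilon-s+b\le C\varepsilon$. ∎

**Theorem 4.7.** *There are absolute constants $c,C>0$ such that every undirected weighted graph with $N\ge4$ that satisfies (A) obeys*

$$
dN+c\,\Phi(G)-Cd\ \le\ F_*(G)\ \le\ dN+6\,\Phi(G).
$$

*In particular, $F_*(G)-dN=\Theta(\Phi(G))$ once $N$ exceeds an absolute constant.*

*Proof.* The upper bound is Proposition 3.1. For the lower bound, take $d=1$ and let $z_1,\dots,z_n$ be a minimizer. Apply Lemma 4.6 to each $z_k$ to obtain $\alpha_k$ and $v_k$, and put $a_k=T(z_k-\alpha_ke_{v_k})$. By (2.1), $\sum_kz_k^\top Lz_k=\operatorname{tr}L=N$. Hence

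$$
\sum_ka_k\le C\,(F_*(G)-N+4).\tag{4.11}
$$

The vertices $v_k$ with $\alpha_k\ne0$ are distinct, because $\sum_kz_k(v)^2\le1$. When $\alpha_k=0$ the choice of $v_k$ is free. We may therefore assume that $v_1,\dots,v_n$ are distinct, and we call the remaining vertex $v_0$. Relabel so that $a_1\ge\dots\ge a_n$, and set $a_k=0$ for $k>n$.

Fix an integer $t\ge1$ with $16t\le N/2$. By counting dimensions, there is a unit vector $y$ supported in $I_t=\{v_0,\dots,v_{t-1}\}$ and orthogonal to $z_1,\dots,z_{t-1}$. Put

$$
\zeta=y-\sum_{k\ge t}\langle y,z_k\rangle\alpha_ke_{v_k}.
$$

Then $\zeta=y$ on $I_t$ and $\|\zeta\|^2\le3$. By (2.1), $\zeta$ differs by a constant vector from $\sum_{k\ge t}\langle y,z_k\rangle(z_k-\alpha_ke_{v_k})$. Hence $T(\zeta)\le(\sum_{k\ge t}a_k^2)^{1/2}$.

Let $\tilde\zeta=[\,|\zeta|-1/(2\sqrt t)\,]_+$, taken entrywise. This vector has at most $12t$ nonzero entries. It satisfies $\|\tilde\zeta\|\ge\|y\|-\frac12=\frac12$ and $T(\tilde\zeta)\le T(\zeta)$. By (2.2) and the triangle inequality,

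$$
\Big(\sum_{k\ge t}a_k^2\Big)^{1/2}\ge T(\tilde\zeta)\ge\varphi(16t)\int_0^\infty\|\mathbf 1_{\{\tilde\zeta>r\}}\|\,dr\ge\tfrac12\varphi(16t).
$$

Take $t=2^j$, multiply by $2^{j/2}$ and sum over the admissible $j$. The terms of $\Phi(G)$ with $i\le3$ sum to less than $8$. Since $a_k$ is nonincreasing,

$$
\frac{\Phi(G)-8}{8}\le\sum_{j\ge0}2^{j/2}\sum_{i\ge j}2^{i/2}a_{2^i}\le\frac1{1-2^{-1/2}}\sum_{i\ge0}2^ia_{2^i}\le7\sum_ka_k.
$$

With (4.11), this proves the lower bound. Every term of $\Phi(G)$ is at least $d$, so $\Phi(G)\ge d\lfloor\log_2N\rfloor$. This absorbs $Cd$ for large $N$. ∎

## 5. Examples and comparison with numerical results

**Transitive graphs.** Let $G$ be a connected unweighted regular graph of degree $d\ge3$. Assume that it is edge-transitive, or that it is vertex-transitive and either triangle-free or of odd order. Xu and Xu [13] show that at least $2d-2$ edges must be removed to disconnect $G$ without isolating a vertex.

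To deduce (A), take a smallest cut with $2\le|S|\le N-2$. If one side has two vertices, the cut is at least $2d-2$ directly. Otherwise neither side induces an isolated vertex, since moving that vertex across would reduce the cut. So the cut is at least $2d-2\ge4d/3$, and Theorem 4.7 applies.

**Tori.** Let $G$ be the Cartesian product $C_a\times C_b$ with $3\le a\le b$. Each row or column split by $S$ contributes at least $2$ to the cut. If no row is split, then all columns are, and conversely. If exactly one row and one column are split, then $S$ or its complement is a single vertex. So every other cut is at least $6$, and (A) holds.

Let $|S|\le N/2$. If $S$ or its complement contains no full row or column, then $\operatorname{cut}(S)\ge4\sqrt{|S|}$. Otherwise the two sides contain parallel full lines, and $\operatorname{cut}(S)\ge2a$. Squares and bands attain these orders, so $\varphi(t)=\Theta(\min\{1,a/\sqrt t\})$ for $t\le N/2$. For large $N=ab$, Theorem 4.7 gives

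$$
F_*(C_a\times C_b)=4N+\Theta\big(a\log(2b/a)\big).
$$

**Paths.** The cycle theorem also gives explicit bounds for one of the test graphs in [1].

**Corollary 5.1.** *For the unweighted path $P_N$ with even $N\ge4$,*

$$
2\sum_{j=1}^{N-1}\sqrt{1+1/j}-\sqrt{2(N-1)}\ \le\ F_*(P_N)\ \le\ 2\sum_{j=1}^{N/2-1}\frac{2j+1}{\sqrt{j(j+1)}}+\frac2{\sqrt N}.
$$

*Proof.* Closing the path into a cycle adds $\sum_k|z_k(0)-z_k(N-1)|$ to the objective. By (2.1), the squares of these terms sum to $2$, so the addition is at most $\sqrt{2n}$. Theorem 4.5 gives the lower bound.

For the upper bound, order each half of the path from its outer end and take the Helmert vectors of the two halves. Add the vector that equals $1/\sqrt N$ on one half and $-1/\sqrt N$ on the other. Then apply (3.1). ∎

The following table compares these bounds with the values reported in [1, Section 5] for the GSPBOX path with $N=8$. We take that graph to have the toolbox's default unit weights.

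| Source | Objective value |
|---|---|
| SGRC, SRGD, SOC, PAMAL and ManPG-Ada in [1] | 18.698 to 18.701 |
| SGPC in [1] | 18.020 |
| Basis in Corollary 5.1 | 13.074 |
| Lower bound in Corollary 5.1 | 12.570 |

Thus all six reported values exceed the optimum by more than 37%. No feasible basis improves on the explicit one by more than 4%.

## 6. Conclusion

We have determined the optimal value and all minimizers of the graph Fourier basis problem on unweighted cycles. This provides benchmark instances of every size for nonsmooth optimization over the Stiefel manifold. For large regular graphs that satisfy (A), we have determined the leading term of the optimal value and the order of the second term. The exact optimal values on paths and on cycles with unequal weights are not settled here.
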